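\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\diff}{\,\mathrm{d}}
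\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{\Large On the joint weak limits of Chatterjee's correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee's correlation coefficient is not weakly continuous. B\"ucher and Dette showed that every value between the coefficient of a continuous bivariate law and one is taken along some sequence converging weakly to that law. We treat the corresponding problem for all $d(2^{d-1}-1)$ coefficients of a $d$-variate law at once, with each coordinate as a response and each set of other coordinates as predictors. We characterize the set of joint limits at every law with continuous margins. It is compact and convex, and each interior point is taken exactly along a sequence with polynomial copulas. At independence, monotonicity in the set of predictors is the only constraint. We also determine the families of coefficients whose limits obey only the obvious constraints at every law, and all pairs of values that can be prescribed in the two directions of a bivariate law. It follows that hypotheses on the direction of dependence or on the ranking of predictors cannot be tested against any alternative with a density. At such laws, the limit set is the smallest set to which a uniformly valid confidence region can shrink.
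\end{abstract}

\section{Introduction}

Quantifying how closely one random variable is determined by others is a classical task of statistics, and it has attracted much new work in the past decade (see \citealp{Cha24} for a survey). A large part of that work concerns the coefficient
\begin{equation}\label{eq:xi}
\xi(Z,Y)=\frac{\int \Var(\Exp[\bm 1(Y\ge y)\mid Z])\diff P_Y(y)}{\int \Var(\bm 1(Y\ge y))\diff P_Y(y)}
\end{equation}
of a non-constant real response $Y$ on a predictor $Z$. It is due to \cite{DetSto13} and \cite{Cha21} for real $Z$, and to \cite{Aza21} for vectors. Its appeal rests on the following properties:
\begin{enumerate}[(A)]
\item $\xi(Z,Y)\in[0,1]$.
\item The value $0$ characterizes independence of $Z$ and $Y$.
\item The value $1$ characterizes the case where $Y$ is a.s.\ a measurable function of $Z$.
\item Adding predictors cannot decrease the coefficient.
\end{enumerate}
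Properties (B) and (C) rule out continuity under weak convergence, because perfectly dependent laws are dense \citep{KimSam78,MikShe92}. The main result of \citet[Proposition~2.3]{BucDet24} is more precise. If $(X,Y)$ has continuous margins and $\xi_0\in[\xi(X,Y),1]$, then some sequence $(X_k,Y_k)\weak(X,Y)$ has $\xi(X_k,Y_k)=\xi_0$ for every $k$.

Applications seldom involve just one coefficient. The direction of a dependence is judged by comparing $\xi(X,Y)$ with $\xi(Y,X)$, and variables are selected by comparing sets of predictors. For a random vector $X=(X_1,\dots,X_d)$, $d\ge2$, the relevant object is the whole array
\[
\big(\xi(X_S,X_j)\big)_{(S,j)\in\mathcal I_d},
\qquad
\mathcal I_d=\{(S,j):\emptyset\ne S\subseteq[d],\ j\in[d]\setminus S\},
\]
where $[d]=\{1,\dots,d\}$ and $X_S=(X_i)_{i\in S}$. A result on single entries leaves open whether comparisons between entries are stable. The construction of B\"ucher and Dette cannot decide this, since it has one free parameter and, at independence, gives the same value in both directions. The purpose of this paper is to determine the joint limits. The simplest case is the following corollary, which is proven in Section~\ref{sec:main}.

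\begin{corollary}\label{cor:indep}
Let $X_1,\dots,X_d$ be independent with continuous cdfs. Let $(a_{S,j})_{(S,j)\in\mathcal I_d}$ be any numbers in $(0,1)$ such that $a_{S,j}<a_{T,j}$ whenever $S\subsetneq T$. Then there are random vectors $X^k\weak X$, with the margins of $X$ and with polynomial copulas, such that
\[
\xi(X^k_S,X^k_j)=a_{S,j}\qquad\text{for all }(S,j)\in\mathcal I_d\text{ and all }k.
\]
\end{corollary}

Hence (A) and (D) describe the closure of the range of the array completely, and all of this closure is reached in any weak neighbourhood of independence.

At a dependent law the answer is richer. Our main result, Theorem~\ref{theo:main}, says that the joint limits are exactly the arrays obtained by giving arbitrary side information to each set of predictors, subject to the rule that a set knows whatever its subsets know. It also shows that all interior points of the limit set are taken exactly, and that all points are if responses and predictors do not overlap. In view of the bivariate result, one might guess that every monotone array between the array of $X$ and one is a limit. Theorem~\ref{theo:class} identifies the families of coefficients for which this holds at every law; the full array is among them only for $d=2$. For $d=2$, Proposition~\ref{prop:two} settles exact attainment in both directions, including the boundary. Proposition~2.3 of \cite{BucDet24} is the case of a single coefficient.

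The statistical consequences differ from those for a single coefficient, which can always be bounded from below. In Section~\ref{sec:tests} we show that a level $\alpha$ test of $\xi(X,Y)=\xi(Y,X)$, of a given ranking of the coefficients, or of a given value in $(0,1)$ of a conditional coefficient has power at most $\alpha$ against \emph{every} alternative with a density. In contrast to Lemmas~3.1 and~4.1 of \cite{BucDet24}, no continuity of the procedure is assumed. Section~\ref{sec:conf} shows that the limit set describes exactly what a uniformly valid confidence region can achieve at such a law.

Several lines of work are related to ours. \cite{AnsFuc25} and \cite{AnsWie26} find modes of convergence under which $\xi$ is continuous; the former also trace the discontinuity of $\xi$ to an earlier remark of theirs. That a single coefficient cannot have limits below its value is an instance of the lower semicontinuity of convex functionals of conditional laws, and we do not claim it as new; see \cite{Bor25} for the role of convexity. For one fixed response and a freely chosen law, it is known that Bayes errors \citep{CovVan77,Van80}, access functions of secret sharing schemes \citep{Far17} and values of information \citep{CheWag16} can depend on the set of predictors in an essentially arbitrary monotone way. These are the closest relatives of Corollary~\ref{cor:indep}. In our problem each coordinate is both a response and a predictor, and the weak limit is prescribed. Finally, conditional independence is known to be weakly dense \citep{Boe26} and untestable \citep{ShaPet20}. The sources of the individual tools are given where they are used.

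\section{Secret sharing and joint limits of dependence coefficients}\label{sec:main}

Let $\cP$ be the set of laws on $\R^d$ with continuous margins. Let $\cC\subset\cP$ consist of the laws with margins uniform on $(0,1]$, which we identify with their copulas, and let $\Pi\in\cC$ be the uniform law. Fix a nonempty family $\cJ\subseteq\mathcal I_d$. For $X\sim P\in\cP$, put $\xi_\cJ(P)=(\xi(X_S,X_j))_{(S,j)\in\cJ}$ and define the \emph{limit set}
\[
L_\cJ(P)=\{a\in\R^\cJ:\ \xi_\cJ(P_k)\to a\text{ for some sequence }P_k\weak P\text{ in }\cP\}.
\]
We say that $a$ is \emph{attained at $P$} if there are laws $P_k\weak P$ with the margins of $P$ and with $\xi_\cJ(P_k)=a$ for all $k$. Further, let
\begin{align*}
\cO_\cJ&=\{a\in[0,1]^\cJ:\ a_{S,j}\le a_{T,j}\text{ for all }(S,j),(T,j)\in\cJ\text{ with }S\subseteq T\},\\
\cO_\cJ(P)&=\{a\in\cO_\cJ:\ a\ge\xi_\cJ(P)\}.
\end{align*}
Operations on arrays are entrywise, $\|\cdot\|$ is the maximum norm, and interiors are taken in $\R^\cJ$. Thus $\inte\cO_\cJ$ consists of the strictly monotone arrays with entries in $(0,1)$; an example is $a_{S,j}=|S|/d$. Since weak convergence is metrizable, a diagonal argument gives
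\begin{equation}\label{eq:diag}
P_k\weak P,\quad a_k\in L_\cJ(P_k),\quad a_k\to a\qquad\Longrightarrow\qquad a\in L_\cJ(P).
\end{equation}

If $F_i$ is the cdf of $X_i$, then replacing $X_i$ by $F_i(X_i)$, as a response or as a predictor, does not change \eqref{eq:xi}. Weak convergence in $\cP$ implies convergence of the copulas, and the converse holds for fixed margins. In proofs we therefore work in $\cC$ unless stated otherwise.

All random elements take values in standard Borel spaces, and probability spaces are enlarged when needed. Two random elements are called \emph{equivalent} if each is a.s.\ a measurable function of the other. We write $\TV(Q,Q')=\sup_A|Q(A)-Q'(A)|$. For $Y$ with values in $[0,1]$, define
\[
\rho(Z,Y)=6\int_0^1\Exp[\Var(\bm 1(Y\le t)\mid Z)]\diff t,
\]
so that $\xi(Z,Y)=1-\rho(Z,Y)$ if $Y$ is uniform.

\begin{lemma}\label{lem:rho}
Let $Y$ and $\tilde Y$ take values in $[0,1]$.
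\begin{enumerate}[(a)]
\item $\rho(Z,Y)=3\Exp|Y-Y'|$, where $Y'$ is a conditionally independent copy of $Y$ given $Z$. Moreover, $|\rho(Z,Y)-\rho(Z,\tilde Y)|\le6\Exp|Y-\tilde Y|$.
\item $|\rho(Z,Y)-\rho(\tilde Z,\tilde Y)|\le6\,\TV(\Law(Z,Y),\Law(\tilde Z,\tilde Y))$.
\item If $Z$ is a measurable function of $\tilde Z$, then $\rho(\tilde Z,Y)\le\rho(Z,Y)$, with equality if and only if $\Law(Y\mid Z)=\Law(Y\mid\tilde Z)$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_Z(t)=\Pr(Y\le t\mid Z)$. Then $\Exp[|Y-Y'|\mid Z]=2\int_0^1F_Z(t)(1-F_Z(t))\diff t$, which is the identity in (a). For the inequality, take a conditionally independent copy of the pair $(Y,\tilde Y)$ and use the triangle inequality. Next, $\rho(Z,Y)$ is the minimum of $\Exp[6\int_0^1(\bm 1(Y\le t)-g(t,Z))^2\diff t]$ over measurable $g$ with values in $[0,1]$. The variable under the expectation lies in $[0,6]$, which gives (b). Part (c) follows from $\rho(Z,Y)-\rho(\tilde Z,Y)=6\Exp\int_0^1(F_{\tilde Z}(t)-F_Z(t))^2\diff t$.
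\end{proof}

In place of shuffles of Min we use the following classical result.

\begin{theorem}[{\citealp[Theorem~17.41]{Kec95}}]\label{theo:iso}
Let $\mu$ and $\nu$ be atomless probability measures on standard Borel spaces. Then some Borel isomorphism between the two spaces carries $\mu$ to $\nu$.
\end{theorem}

Call the intervals $((l-1)/m,l/m]$, $l=1,\dots,m$, the \emph{$m$-cells}, and call products of $d$ of them \emph{$m$-cubes}. Let $U$ be uniform on $(0,1]$ and let $Z$ be any random element of a space $E$. For each $m$-cell $I$, the law of $(U,Z)$ given $U\in I$ is atomless, so some Borel isomorphism $I\times E\to I$ carries it to the uniform law on $I$. Together these maps form a Borel isomorphism $\psi:(0,1]\times E\to(0,1]$, whose choice depends only on $m$ and the law of $(U,Z)$. We call $\psi(U,Z)$ an \emph{$m$-code} of $(U,Z)$. It is uniform, it lies in the same $m$-cell as $U$, and it is equivalent to $(U,Z)$. Storing information in the fine scales of a variable is a familiar device; see for instance \cite{BeiLac18}.

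A \emph{message system} for $X$ is a family $M=(M_R)_{\emptyset\ne R\subseteq[d]}$ of random elements, jointly distributed with $X$ in an arbitrary way. A set $S$ observes its own coordinates and the messages of all its subsets, that is,
\[
G_S=\big(X_S,(M_R)_{\emptyset\ne R\subseteq S}\big).
\]
The array \emph{generated} by $M$ is $(\xi(G_S,X_j))_{(S,j)\in\cJ}$. The next lemma builds any message system into a small perturbation of $X$. It combines codes with the additive secret sharing used for general access structures by \cite{ItoSai89} and \cite{BenLei90}.

\begin{lemma}\label{lem:share}
Let $X\sim P\in\cC$, let $M$ be a message system and let $m\in\N$. There is a random vector $\tilde X$ with uniform margins, lying in the same $m$-cube as $X$, such that for all $(S,j)\in\mathcal I_d$,
\begin{equation}\label{eq:share}
\xi(\tilde X_S,X_j)=\xi(G_S,X_j)
\qquad\text{and}\qquad
|\xi(\tilde X_S,\tilde X_j)-\xi(G_S,X_j)|\le 6/m .
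\end{equation}
\end{lemma}

\begin{proof}
After a Borel embedding, we may assume that every $M_R$ takes values in the group $\mathbb T=\R/\mathbb Z$. Given $(X,M)$, draw for each $R$, independently, a vector $(Z_{R,i})_{i\in R}$ from the uniform distribution on $\{z\in\mathbb T^R:\sum_iz_i=M_R\}$. Every proper subvector of it consists of independent uniform variables, whatever the value of $M_R$. Put $Z_i=(Z_{R,i})_{R\ni i}$ and let $\tilde X_i$ be an $m$-code of $(X_i,Z_i)$.

Fix $S$ and write $Z_S=(Z_i)_{i\in S}$. If $R\subseteq S$, then $Z_S$ contains all shares $Z_{R,i}$ and determines $M_R$. Hence $\tilde X_S$ is equivalent to $(G_S,Z_S)$. If $R\not\subseteq S$, then $Z_S$ contains only a proper subvector of the shares of $M_R$. Hence the conditional law of $Z_S$ given $(X,M)$ depends only on $(M_R)_{R\subseteq S}$, and so $Z_S$ and $X$ are conditionally independent given $G_S$. It follows that $\Law(X\mid\tilde X_S)=\Law(X\mid G_S)$ a.s., which gives the equality in \eqref{eq:share}. The inequality follows from Lemma~\ref{lem:rho}(a), since $|\tilde X_j-X_j|\le1/m$.
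\end{proof}

\begin{theorem}\label{theo:main}
Let $X\sim P\in\cP$.
\begin{enumerate}[(i)]
\item $L_\cJ(P)$ is the set of arrays generated by message systems for $X$. It is a compact convex subset of $\cO_\cJ(P)$.
\item If $j\notin T$ for all $(S,j),(T,i)\in\cJ$, as is the case for a single response, then every point of $L_\cJ(P)$ is attained at $P$.
\item For every $\cJ$, every interior point of $L_\cJ(P)$ is attained at $P$ by a sequence of laws with polynomial copulas.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Letting $m\to\infty$ in Lemma~\ref{lem:share} shows that every generated array is a limit. For the converse we treat conditional laws as random variables, as in the theory of adapted weak convergence \citep{BarBei21}. Let $X^k\sim P_k\weak P$ and $\xi_\cJ(P_k)\to a$. Put $M^k_R=\Law(X^k\mid X^k_R)$, a random element of the compact metrizable space of probability measures on $[0,1]^d$. Along a subsequence, $(X^k,M^k)$ converges in law to some $(X,M)$ with $X\sim P$. Since $G^k_S=(X^k_S,(M^k_R)_{R\subseteq S})$ is a function of $X^k_S$,
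\[
\Exp\Big[\Big(f(X^k)-\int f\diff M^k_S\Big)\,g(G^k_S)\Big]=0
\]
for all continuous $f$ and $g$. The integrand is a bounded continuous function of $(X^k,M^k)$, so the identity also holds for $(X,M)$. As $M_S$ is a component of $G_S$, this means that $M_S=\Law(X\mid G_S)$ a.s. The map $\Phi_j(\mu)=3\iint|x_j-y_j|\diff\mu(x)\diff\mu(y)$ is bounded and weakly continuous. By Lemma~\ref{lem:rho}(a), along the subsequence,
\[
1-a_{S,j}=\lim_k\Exp\Phi_j(M^k_S)=\Exp\Phi_j(M_S)=\rho(G_S,X_j).
\]
Thus $M$ generates $a$.

Generated arrays lie in $\cO_\cJ(P)$ by Lemma~\ref{lem:rho}(c), and $L_\cJ(P)$ is closed by \eqref{eq:diag}. For convexity, let $(X^0,M^0)$ and $(X^1,M^1)$ generate $a^0$ and $a^1$, where $X^0,X^1\sim P$, and let $W$ be an independent Bernoulli$(\lambda)$ variable. Put $X=X^W$ and $M_R=(W,M^W_R)$. Every $G_S$ contains $W$, so conditioning on $W$ shows that $M$ generates $(1-\lambda)a^0+\lambda a^1$.

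\smallskip
(ii) Take a message system generating the given point and apply Lemma~\ref{lem:share}. Keep $X_j$ if $j$ occurs in $\cJ$ as a response, and replace every other $X_i$ by $\tilde X_i$. By the equality in \eqref{eq:share}, the resulting vector has exactly the required array. It converges to $X$ as $m\to\infty$.

\smallskip
(iii) Here the responses have to be perturbed as well. We remove the resulting error by a fixed point argument. Let $a\in\inte L_\cJ(P)$. Choose a simplex $\Delta\subseteq L_\cJ(P)$ with vertices $a^0,\dots,a^r$, $r=|\cJ|$, such that $a\in\inte\Delta$. For $b\in\Delta$ with barycentric coordinates $\lambda_0(b),\dots,\lambda_r(b)$, and for $w\in(0,1]$, put
\[
\ell(b,w)=\min\{l:\lambda_0(b)+\dots+\lambda_l(b)\ge w\}.
\]
Let $W$ be uniform. The $\lambda_l$ are affine, so there is a constant $\kappa$, depending only on $\Delta$, with $\Pr(\ell(b,W)\ne\ell(b',W))\le\kappa\|b-b'\|$. Call a family $(Q_b)_{b\in\Delta}$ in $\cC$ a \emph{$\delta$-family} if
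\begin{equation}\label{eq:family}
\TV(Q_b,Q_{b'})\le\kappa\|b-b'\|
\quad\text{and}\quad
\|\xi_\cJ(Q_b)-b\|\le\delta
\qquad\text{for all }b,b'\in\Delta.
\end{equation}
By Lemma~\ref{lem:rho}(b), the first condition makes $b\mapsto\xi_\cJ(Q_b)$ Lipschitz with constant $6\kappa$.

\smallskip
\emph{Step 1. For every $m$ there is a $(12/m)$-family all of whose members give the same mass as $P$ to each $m$-cube.}
Let $\tilde X^l$ be the vector from Lemma~\ref{lem:share} for a message system generating $a^l$. Take $W$ independent of these vectors and put $V^b=\tilde X^{\ell(b,W)}$. For all $i$ and $b$, the pair $(V^b_i,W)$ is uniform on $(0,1]^2$. We can therefore form $m$-codes $X^b_i=\psi(V^b_i,W)$ with a single map $\psi$ that does not depend on $b$. Let $Q_b$ be the law of $X^b$. It gives the required mass to each $m$-cube. Since $X^b=X^{b'}$ whenever $\ell(b,W)=\ell(b',W)$, the first condition in \eqref{eq:family} holds. Since $X^b_S$ is equivalent to $(V^b_S,W)$,
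\[
\xi(X^b_S,V^b_j)=\sum_{l=0}^r\lambda_l(b)\,\xi(\tilde X^l_S,\tilde X^l_j),
\]
which is within $6/m$ of $b_{S,j}$. Replacing $V^b_j$ by $X^b_j$ changes the left side by at most $6/m$.

\smallskip
For the next step, let $U\sim Q\in\cC$. Given $U$, draw $U^N_1,\dots,U^N_d$ independently, with $U^N_i\sim\mathrm{Beta}(\lceil NU_i\rceil,N+1-\lceil NU_i\rceil)$. The law $B_NQ$ of $U^N$ is the Bernstein copula of $Q$ \citep{SanSat04}. It has a polynomial density. Its margins are uniform, being the law of a randomly chosen order statistic of $N$ independent uniform variables. The mean and variance of the beta distribution give
\begin{equation}\label{eq:bern}
\Exp|U^N_i-U_i|\le\frac1N+\frac1{2\sqrt{N+2}}\le\frac2{\sqrt N}.
\end{equation}

\emph{Step 2. For every $Q\in\cC$ we have $\xi_\cJ(B_NQ)\to\xi_\cJ(Q)$. If $(Q_b)$ is a $\delta$-family with $\delta>0$, then $(B_NQ_b)$ is a $2\delta$-family for all large $N$.}
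By \eqref{eq:bern}, $B_NQ\weak Q$, so by (i) every limit point of $\xi_\cJ(B_NQ)$ is at least $\xi_\cJ(Q)$. On the other hand, $U^N_S$ and $U_j$ are conditionally independent given $U_S$. Lemma~\ref{lem:rho}(a) and (c) thus yield
\[
\xi(U^N_S,U^N_j)\le\xi((U_S,U^N_S),U_j)+12/\sqrt N=\xi(U_S,U_j)+12/\sqrt N,
\]
which proves the first claim. Being a Markov kernel, $B_N$ does not increase $\TV$. So $(B_NQ_b)$ satisfies the first condition in \eqref{eq:family}, and the maps $b\mapsto\xi_\cJ(B_NQ_b)$ have a common Lipschitz constant. Their pointwise convergence on the compact set $\Delta$ is therefore uniform, which proves the second claim.

\smallskip
\emph{Step 3. If $(Q_b)$ is a $\delta$-family and the closed ball of radius $\delta$ around $a$ lies in $\Delta$, then some $b\in\Delta$ satisfies $\xi_\cJ(Q_b)=a$ and $\TV(Q_b,Q_a)\le\kappa\delta$.}
The continuous map $b\mapsto a+b-\xi_\cJ(Q_b)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $b$, and this $b$ has both properties.

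\smallskip
Now let $m$ be large. Take the family from Step 1, apply Step 2 with some $N\ge m$, and then apply Step 3. This gives a polynomial copula $P_m=B_NQ_b$ with $\xi_\cJ(P_m)=a$. Since $Q_b$ and $P$ agree on $m$-cubes, \eqref{eq:bern} shows that $P_m\weak P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indep}]
By Theorem~\ref{theo:main}(iii), it suffices to show that $L_\cJ(\Pi)=\cO_\cJ$ for every $\cJ$. For $v\in\cO_\cJ$, let $W$ be uniform and independent of $X$, and put
\begin{equation}\label{eq:erase}
M^v_R=\Big(W,\ \big(X_j\,\bm 1(W\le v_{R,j})\big)_{j:(R,j)\in\cJ}\Big).
\end{equation}
Then $G_S$ is equivalent to $(W,X_{\tau(S,W)})$ for a set $\tau(S,W)\supseteq S$ determined by $W$. As $v$ is monotone, for $(S,j)\in\cJ$ we have $j\in\tau(S,W)$ if and only if $W\le v_{S,j}$. Under $\Pi$, we have $\rho(X_R,X_j)=\bm 1(j\notin R)$ for every set $R$. Hence $\rho(G_S,X_j)=1-v_{S,j}$, so that $M^v$ generates $v$.
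\end{proof}

We next decide when the inclusion $L_\cJ(P)\subseteq\cO_\cJ(P)$ is an equality at every law. The answer is the following nesting condition on $\cJ$.
\begin{enumerate}
\item[(N)] Let $(S,i),(S',i),(T,j)\in\cJ$, not necessarily distinct, with $S\subseteq S'\cap T$. If $i=j$, then $S'\subseteq T$ or $T\subseteq S'$. If $i\ne j$, then $S'\cup\{i\}\subseteq T$.
\end{enumerate}

\begin{theorem}\label{theo:class}
If $\cJ$ satisfies \textup{(N)}, then $L_\cJ(P)=\cO_\cJ(P)$ for every $P\in\cP$. Otherwise, equality fails for some $P$ with a polynomial copula.
\end{theorem}

\begin{proof}
Assume (N) and let $a\in\cO_\cJ(P)$. For $(S,i)\in\cJ$, the sets $S'\supsetneq S$ with $(S',i)\in\cJ$ form a chain. Let $S^+$ be the smallest of them, suppressing its dependence on $i$. If there is none, put $S^+=S\cup\{i\}$, $a_{S^+,i}=1$ and $\tau_i(S^+)=S^+$. In both cases there is a $q_{S,i}\in[0,1]$ with
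\[
a_{S,i}=q_{S,i}\,\xi(X_S,X_i)+(1-q_{S,i})\,a_{S^+,i}.
\]
We define random sets $\tau_i(S)$ recursively, from larger to smaller $S$. Put $\tau_i(S)=S$ with probability $q_{S,i}$, and $\tau_i(S)=\tau_i(S^+)$ otherwise. The coins used for these choices are independent of each other and of $X$; denote their collection by $W$. By induction along the chain,
\begin{equation}\label{eq:tau}
\sum_R\Pr(\tau_i(S)=R)\,\xi(X_R,X_i)=a_{S,i}.
\end{equation}
The same induction gives $S\subseteq\tau_i(S)\subseteq\tau_i(S')$ for every $S'\supseteq S$ with $(S',i)\in\cJ$, and $\tau_i(S)\subseteq S'\cup\{i\}$ for the largest such $S'$.

Let $M_R=(W,(X_{\tau_i(R)})_{i:(R,i)\in\cJ})$. If $(R,i),(T,j)\in\cJ$ and $R\subseteq T$, then $\tau_i(R)\subseteq\tau_j(T)$. This was just shown for $i=j$, and for $i\ne j$ condition (N) gives $\tau_i(R)\subseteq T$. Hence $G_T$ is equivalent to $(W,X_{\tau_j(T)})$, and \eqref{eq:tau} shows that $M$ generates $a$.

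Now suppose that $(S,i),(S',i),(T,j)$ violate (N). In each of three cases we choose a Gaussian vector $X$ and a constant $c\in[0,1]$. Coordinates that are not mentioned are standard normal and independent of all the others. Define an array $a\in\cO_\cJ(\Law(X))$ by
\[
a_{R,i}=\max\{\xi(X_R,X_i),c\},\qquad a_{R,l}=\xi(X_R,X_l)\quad\text{for }l\ne i.
\]
We assume that a message system generates $a$ and derive a contradiction. Lemma~\ref{lem:rho}(c) applies after transforming the response to a uniform variable.

\emph{Case 1: $i\ne j$ and $i\notin T$.} Let $X_i=X_j$ be standard normal and let $c=1$. Then
\[
1=a_{S,i}=\xi(G_S,X_j)\le\xi(G_T,X_j)=a_{T,j}=0 .
\]

\emph{Case 2: $i\ne j$, $i\in T$, and there is an $s\in S'\setminus T$.} Let $X_s$ and $\epsilon$ be independent standard normal, $X_i=X_s+\epsilon$, and $X_j=X_s$ (which is no restriction if $s=j$). Take $c=\xi(X_s,X_i)$. Then $a_{S,i}=a_{S',i}=\xi(X_{S'},X_i)=c$. Using the equality case of Lemma~\ref{lem:rho}(c) twice, we get
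\begin{equation}\label{eq:post}
\Law(X_i\mid G_S)=\Law(X_i\mid G_{S'})=\Law(X_i\mid X_{S'})=\mathcal N(X_s,1)\quad\text{a.s.}
\end{equation}
Thus $X_j=X_s$ is a function of $G_S$, and hence of $G_T$, which forces $a_{T,j}=1$. But $s,j\notin T$, so $a_{T,j}=\xi(X_i,X_s)<1$.

\emph{Case 3: $i=j$, and there are $s\in S'\setminus T$ and $t\in T\setminus S'$.} Let $X_s$ and $X_t$ be independent standard normal, $X_i=X_s+X_t$, and $c=\xi(X_s,X_i)=\xi(X_t,X_i)$. Then \eqref{eq:post} holds for the same reason as before. It also holds with $(T,t)$ in place of $(S',s)$. Hence $X_s=X_t$ a.s., which is false.

In each case the copula $Q$ of $X$ satisfies $a\in\cO_\cJ(Q)\setminus L_\cJ(Q)$. The arrays $a^N=\max\{a,\xi_\cJ(B_NQ)\}$ lie in $\cO_\cJ(B_NQ)$, and they converge to $a$ by Step 2 above. By \eqref{eq:diag}, $a^N\notin L_\cJ(B_NQ)$ for all large $N$.
\end{proof}

Condition (N) holds for a single response if any two of the predictor sets are nested or disjoint. Then, by Theorem~\ref{theo:main}(ii), all of $\cO_\cJ(P)$ is attained; for $|\cJ|=1$ and $d=2$ this is the result of \cite{BucDet24}. The condition also holds for the family $\{([j-1],j):2\le j\le d\}$ and for $\mathcal I_2$. It fails for one response with all subsets of three predictors, and for $\mathcal I_d$ with $d\ge3$. For $\mathcal I_2$ the attained points can be listed completely.

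\begin{proposition}\label{prop:two}
Let $(X,Y)$ have continuous margins and let $\xi_1,\xi_2\in[0,1]$. There are random vectors $(X_k,Y_k)\weak(X,Y)$ with continuous margins such that
\[
\xi(X_k,Y_k)=\xi_1\quad\text{and}\quad\xi(Y_k,X_k)=\xi_2\qquad\text{for all }k
\]
if and only if $\xi_1\ge\xi(X,Y)$, $\xi_2\ge\xi(Y,X)$, and $\xi_1,\xi_2$ are both zero or both positive.
\end{proposition}

\begin{proof}
Necessity follows from Theorem~\ref{theo:main}(i) and property (B). For sufficiency, let $(X,Y)\sim P\in\cC$. If $\xi_1=\xi_2=0$, take the constant sequence. Suppose that both are positive. Passing from $P$ to $(1-\eps)P+\eps\Pi$ multiplies $\Pr(Y\le t\mid X)-t$ by $1-\eps$, and hence multiplies $\xi(X,Y)$ by $(1-\eps)^2$. The same is true of $\xi(Y,X)$. By a diagonal argument, we may therefore assume that $\xi_1>\xi(X,Y)$ and $\xi_2>\xi(Y,X)$. If $\xi_1,\xi_2<1$, then Theorems~\ref{theo:class} and~\ref{theo:main}(iii) finish the proof.

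By symmetry, only the case $\xi_1=1$ remains. Let $W$ be uniform and independent of $(X,Y)$, and put $Z_t=(W,X\bm 1(W\le t))$ for $t\in[0,1]$. Let $\tilde X$ be an $m$-code of $(X,(Y,W))$, and let $\tilde Y_t$ be an $m$-code of $(Y,Z_t)$. Then $\tilde Y_t$ is a function of $\tilde X$, so $\xi(\tilde X,\tilde Y_t)=1$. The function
\[
h(t)=\xi(\tilde Y_t,\tilde X)=\xi((Y,Z_t),\tilde X)
\]
is continuous by Lemma~\ref{lem:rho}(b). It satisfies $h(1)=1$, and $h(0)\le\xi(Y,X)+6/m<\xi_2$ for large $m$. So $h(t)=\xi_2$ for some $t$. As $(\tilde X,\tilde Y_t)$ lies in the same $m$-cube as $(X,Y)$, the claim follows by letting $m\to\infty$.
\end{proof}

Even if (N) fails, the limit set is large near the array all of whose entries are one.

\begin{proposition}\label{prop:cone}
Let $P\in\cP$ have an absolutely continuous copula and let $b\in\inte\cO_\cJ$. Then
\[
1-c(1-b)\in\inte L_\cJ(P)\qquad\text{for all sufficiently small }c>0 .
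\]
In particular, $L_\cJ(P)$ is the closure of its interior.
\end{proposition}

\begin{proof}
Choose $r>0$ such that the closed ball of radius $r$ around $b$ lies in $\cO_\cJ$. Let $x\in(0,1)^d$ be a Lebesgue point of the density of $P\in\cC$ at which the density is positive. Let $H\subset(0,1)^d$ be a cube of side length $h$ centred at $x$. Let $Q$ be the image of $P(\cdot\mid H)$ under the translation and dilation that maps $H$ onto the unit cube. By the Lebesgue point property, we can choose $h$ so small that $\delta=\TV(Q,\Pi)<r/6$. Put $c_0=hP(H)>0$.

For $v\in\cO_\cJ$, consider the messages $M_R=(M^v_R,\bm 1(X\in H),X\bm 1(X\notin H))$, with $M^v_R$ as in \eqref{eq:erase}. On $\{X\notin H\}$, every $G_S$ determines $X$. On $\{X\in H\}$, it carries the same information as $(W,X_{\tau(S,W)})$. With $V\sim Q$, the identity in Lemma~\ref{lem:rho}(a) gives
\[
\rho(G_S,X_j)=c_0\int_0^1\rho(V_{\tau(S,w)},V_j)\diff w,\qquad(S,j)\in\cJ .
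\]
By Lemma~\ref{lem:rho}(b), the integrand is within $6\delta$ of $\bm 1(w>v_{S,j})$. So the integral is within $6\delta$ of $1-v_{S,j}$. It follows that every $v\in\cO_\cJ$ is within distance $6\delta$ of the compact convex set $K=\{u:1-c_0(1-u)\in L_\cJ(P)\}$. Consequently,
\[
\max_{u\in K}\langle z,u\rangle\ge\langle z,b\rangle+(r-6\delta)\|z\|_1\qquad\text{for all }z\in\R^\cJ,
\]
and by separation $K$ contains the ball of radius $r-6\delta$ around $b$. This proves the claim for $c=c_0$. The array of ones is generated by $M_R=X$, so convexity extends the claim to all $c\in(0,c_0]$. Finally, a closed convex set with nonempty interior is the closure of its interior.
\end{proof}

For disjoint nonempty sets $R,S$ not containing $j$, the conditional coefficient of \cite{Aza21} can be written as
\begin{equation}\label{eq:cond}
\xi(X_R,X_j\mid X_S)=1-\frac{1-\xi(X_{R\cup S},X_j)}{1-\xi(X_S,X_j)},
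\end{equation}
provided that $\xi(X_S,X_j)<1$. The map $b\mapsto1-c(1-b)$ preserves these ratios as well as the order of the entries. Neither is therefore restricted by the weak limit.

\begin{corollary}\label{cor:order}
Let $P\in\cP$ and $b\in\inte\cO_{\mathcal I_d}$. There are laws $P_k\weak P$, with the margins of $P$ and with polynomial copulas, such that for every $k$ the entries of $\xi_{\mathcal I_d}(P_k)$ are ordered like those of $b$, and all conditional coefficients \eqref{eq:cond} of $P_k$ equal those computed from $b$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:cone} and Theorem~\ref{theo:main}(iii) to $B_kP$. This yields a polynomial copula $P_k$ within distance $1/k$ of $B_kP$, in a fixed metric for weak convergence, with $\xi_{\mathcal I_d}(P_k)=1-c_k(1-b)$ for some $c_k>0$. Since $B_kP\weak P$, the claim follows.
\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
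\item Theorem~\ref{theo:main}(iii) does not extend to all boundary points, and the symmetry of independence is not the only obstruction. If $X_1$ and $X_2$ are independent, centred functions of $X_1$ and of $X_2$ are orthogonal, so that $\xi(X_1,X_3)+\xi(X_2,X_3)\le\xi((X_1,X_2),X_3)$. Hence the array on $\mathcal I_3$ with $a_{\{1\},2}=a_{\{2\},1}=0$ and all other entries equal to one is a limit at $\Pi$, but is not the array of any law. We do not determine which boundary points are attained for the full array when $d\ge3$.
\item Theorem~\ref{theo:class} is similar in spirit to a theorem of \cite{BroFra22}. They characterize, by a forest condition, the partial orders on which Blackwell-ordered experiments can always be realized by nested signals. Their question prescribes the experiments and leaves their joint law free. Ours prescribes one number for each pair $(S,j)$, and the signals must refine the given vectors $X_S$.
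\end{enumerate}
\end{remark}

\section{Consequences for testing directions and rankings}\label{sec:tests}

Suppose that we observe $n$ independent vectors with a law from a model $\cP_*\subseteq\cP$. We only assume that $\cP_*$ contains the laws in $\cP$ with a polynomial copula. For a set $A\subseteq\R^\cJ$, consider the hypotheses
\begin{equation}\label{eq:hyp}
H_0:\xi_\cJ(P)\in A\quad\text{vs.}\quad H_1:\xi_\cJ(P)\notin A .
\end{equation}
A test is any measurable function $\varphi_n:(\R^d)^n\to[0,1]$. It has level $\alpha$ if $\Exp_{Q^{\otimes n}}[\varphi_n]\le\alpha$ for every $Q\in\cP_*$ satisfying $H_0$.

Weak approximation says nothing about the power of a discontinuous test. We overcome this by rearranging the fine scales at random. The argument compares sampling with and without replacement, as do other impossibility proofs such as that of \cite{Bar20}. For $Q\in\cC$, let $Q^{[m]}$ be the checkerboard law that spreads the $Q$-mass of each $m$-cube uniformly over that cube. An \emph{$m$-shuffle} is a map $\theta(x)=(\theta_1(x_1),\dots,\theta_d(x_d))$ in which each $\theta_i$ is a Borel isomorphism of $(0,1]$ preserving Lebesgue measure and every $m$-cell. We write $\theta Q$ for the image of $Q$ under $\theta$.

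\begin{lemma}\label{lem:shuffle}
For every $Q\in\cC$, $m\in\N$, $\eta>0$ and every test $\varphi_n$, there is an $m$-shuffle $\theta$ with
\[
\Exp_{(\theta Q)^{\otimes n}}[\varphi_n]\le\Exp_{(Q^{[m]})^{\otimes n}}[\varphi_n]+\eta .
\]
\end{lemma}

\begin{proof}
Cut each $m$-cell into $K$ intervals of equal length, called pieces. Define a random $m$-shuffle $\theta$ as follows. In each coordinate, permute the pieces of each cell uniformly at random, and rotate each piece cyclically by a uniform amount. All these choices are independent. Call a sample \emph{separated} if in no coordinate two of its points lie in the same piece.

Let $\bm X=(X^1,\dots,X^n)\sim Q^{\otimes n}$ be independent of $\theta$. Given $\bm X$, draw $V^1,\dots,V^n$ independently, with $V^l$ uniform on the $m$-cube containing $X^l$. Then $\bm V=(V^1,\dots,V^n)\sim(Q^{[m]})^{\otimes n}$. For a separated value $\bm x$ of $\bm X$, the law of $(\theta(x^1),\dots,\theta(x^n))$ is the law of $\bm V$ given $\bm X=\bm x$ and given that $\bm V$ is separated. Indeed, in both cases and independently across coordinates, the points in a cell occupy distinct uniformly chosen pieces and are independent and uniform within them.

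Given $\bm X$, the sample $\bm V$ fails to be separated with probability at most $d\binom n2/K$. The same bound holds for $\bm X$ itself, because $Q$ has uniform margins. So the laws of $(\theta(X^1),\dots,\theta(X^n))$ and $\bm V$ differ by at most $dn^2/K$ in total variation. For $K\ge dn^2/\eta$, the asserted inequality holds on average over $\theta$, and hence for some realization.
\end{proof}

\begin{theorem}\label{theo:test}
Let $P\in\cP$ have an absolutely continuous copula and let $a\in\inte L_\cJ(P)$. Let $\mathcal Q$ be the set of laws $Q$ that have the margins of $P$, a polynomial copula, and $\xi_\cJ(Q)=a$. Then, for every $n$ and every test $\varphi_n$,
\begin{equation}\label{eq:test}
\inf_{Q\in\mathcal Q}\Exp_{Q^{\otimes n}}[\varphi_n]\ \le\ \Exp_{P^{\otimes n}}[\varphi_n]\ \le\ \sup_{Q\in\mathcal Q}\Exp_{Q^{\otimes n}}[\varphi_n].
\end{equation}
\end{theorem}

\begin{proof}
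It suffices to prove the first inequality, since it can then be applied to $1-\varphi_n$. Composing $\varphi_n$ with the marginal quantile functions, we may assume that $P\in\cC$. Write $\beta(Q)=\Exp_{Q^{\otimes n}}[\varphi_n]$ and note that $|\beta(Q)-\beta(Q')|\le n\,\TV(Q,Q')$.

If $Q\in\cC$ is absolutely continuous, then $Q^{[m]}\to Q$ and $B_NQ\to Q$ in total variation. Indeed, both operations act on densities as linear $L^1$-contractions, by averaging over cubes and by forming the Bernstein--Kantorovich polynomial. Both approximate continuous functions on $[0,1]^d$ uniformly, and these functions are dense in $L^1$.

Fix $\eta>0$, and take $\Delta$ and $\kappa$ from the proof of Theorem~\ref{theo:main}(iii), to whose steps we refer. Choose $m$ so large that $\TV(P^{[m]},P)\le\eta$, that $60\kappa/m\le\eta$, and that the closed ball of radius $60/m$ around $a$ lies in $\Delta$. Let $(Q^1_b)$ be the $(12/m)$-family from Step 1. We modify it three times.

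First, put $Q^2_b=B_NQ^1_b$. By Step 2, this is a $(24/m)$-family for large $N$. We have $B_NQ^1_a\weak Q^1_a$, the boundaries of $m$-cubes are $Q^1_a$-null, and $(Q^1_a)^{[m]}=P^{[m]}$. We may therefore choose $N$ so that also $\TV((Q^2_a)^{[m]},P^{[m]})\le\eta$.

Second, let $\theta$ be the $m$-shuffle from Lemma~\ref{lem:shuffle} for $Q^2_a$, and put $Q^3_b=\theta Q^2_b$ for all $b$. A shuffle preserves uniform margins, absolute continuity and total variation distances. It replaces predictors by equivalent ones and moves responses by at most $1/m$. By Lemma~\ref{lem:rho}(a), $(Q^3_b)$ is a $(30/m)$-family.

Third, put $Q^4_b=B_{N'}Q^3_b$. Since $Q^3_a$ is absolutely continuous, we can choose $N'$ so that this is a $(60/m)$-family and $\TV(Q^4_a,Q^3_a)\le\eta$.

By Step 3, some $b$ satisfies $Q^4_b\in\mathcal Q$ and $\TV(Q^4_b,Q^4_a)\le\eta$. For this $b$,
\[
\beta(Q^4_b)\le\beta(Q^3_a)+2n\eta\le\beta\big((Q^2_a)^{[m]}\big)+3n\eta\le\beta(P)+5n\eta .
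\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:test}
Let $P\in\cP$ have an absolutely continuous copula. If $A$ meets $\inte L_\cJ(P)$, then every level $\alpha$ test for \eqref{eq:hyp} satisfies $\Exp_{P^{\otimes n}}[\varphi_n]\le\alpha$. For each of the following null hypotheses, this conclusion holds at every such $P$:
\begin{enumerate}[(a)]
\item $\xi(X_S,X_i)=\xi(X_T,X_j)$, where $(S,i),(T,j)\in\mathcal I_d$ and either $i\ne j$ or neither of $S,T$ contains the other;
\item the entries of $\xi_\cJ$ are ranked in a given strict order in which $(S,j)$ is below $(T,j)$ whenever $S\subsetneq T$;
\item $\xi(X_R,X_j\mid X_S)=t$, for a given $t\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $a\in A\cap\inte L_\cJ(P)$, every law in $\mathcal Q$ belongs to the null hypothesis, so \eqref{eq:test} gives the first claim. By Proposition~\ref{prop:cone}, it remains to find $b\in\inte\cO_\cJ$ with $1-c(1-b)\in A$ for all $c\in(0,1]$. In (a), let $\cJ$ consist of the two pairs and take $b=(1/2,1/2)$. In (b), take the prescribed ranks divided by $|\cJ|+1$. In (c), take $\cJ=\{(S,j),(R\cup S,j)\}$ and $b=(1/2,(1+t)/2)$.
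\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item Lemma~3.1 of \cite{BucDet24} bounds the power of an independence test against the least favourable alternative, so it leaves room for consistency against each fixed one. Corollary~\ref{cor:test} excludes this for the hypotheses (a)--(c), among them $\xi(X,Y)=\xi(Y,X)$ and $\xi(X,Y)<\xi(Y,X)$. As the bound holds for each $n$, tests of uniform asymptotic level $\alpha$ have limiting power at most $\alpha$. Knowing the margins does not help, since all laws in $\mathcal Q$ share them.
\item The value $t=0$ in (c) is conditional independence. It corresponds to boundary points of $\cO_\cJ$ and is covered by the theorem of \cite{ShaPet20}, not by ours. Part (c) shows that every value in $(0,1)$ is equally untestable.
\item If $\varphi_n$ is continuous at all samples without marginal ties, as rank tests are, then \eqref{eq:test} holds for every $P\in\cP$ and $a\in\inte L_\cJ(P)$. This follows from Theorem~\ref{theo:main}(iii) and the continuous mapping argument of \cite{BucDet24}. For general tests, absolute continuity cannot be dropped: a test may reject exactly on a Lebesgue null set that is charged by $P^{\otimes n}$, where $P\in\cC$.
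\end{enumerate}
\end{remark}

\section{Consequences for confidence regions}\label{sec:conf}

We keep the model $\cP_*$ of the previous section. A confidence region $C_n$ assigns a subset of $\R^\cJ$ to each sample, in such a way that $\{(\bm x,a):a\in C_n(\bm x)\}$ is a Borel set. Its coverage is
\[
\gamma_n=\inf_{Q\in\cP_*}Q^{\otimes n}(\xi_\cJ(Q)\in C_n).
\]
Exact level $1-\alpha$ means $\gamma_n\ge1-\alpha$, and uniform asymptotic level $1-\alpha$ means $\liminf_n\gamma_n\ge1-\alpha$. Let $\vol$ denote Lebesgue measure on $\R^\cJ$. The construction in the second part of the following theorem follows the neighbourhood method of \cite{Don88}.

\begin{theorem}\label{theo:conf}~
\begin{enumerate}[(i)]
\item Let $P\in\cP$ have an absolutely continuous copula. Then $\vol(L_\cJ(P))>0$, and every confidence region satisfies
\[
P^{\otimes n}(a\in C_n)\ge\gamma_n\quad\text{for all }a\in\inte L_\cJ(P),
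\qquad
\Exp_{P^{\otimes n}}[\vol(C_n)]\ge\gamma_n\vol(L_\cJ(P)).
\]
\item For every $\alpha\in(0,1)$ there are compact confidence regions $C_n$ with $\gamma_n\ge1-\alpha/\sqrt n$ in the model $\cP_*=\cP$ and with the following property. Under every $P\in\cP$, the Hausdorff distance between $C_n$ and $L_\cJ(P)$ tends to zero in probability, and $\Exp_{P^{\otimes n}}[\vol(C_n)]\to\vol(L_\cJ(P))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The volume is positive by Proposition~\ref{prop:cone}. The first bound is the left inequality in \eqref{eq:test} for $\varphi_n=\bm 1(a\in C_n)$. Integrating it over $a$ gives the second, because the boundary of a convex set has volume zero.

(ii) For laws $Q,Q'$ on $\R^d$ with cdfs $F_Q,F_{Q'}$, let $D(Q,Q')=\|F_Q-F_{Q'}\|_{L^2(\nu)}$, where $\nu$ is the standard Gaussian measure. The metric $D$ metrizes weak convergence. One direction is dominated convergence. For the other, $L^2$-convergence gives convergence of the cdfs on a dense set along a subsequence of any subsequence. Define
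\[
K(Q,\eps)=\operatorname{cl}\{\xi_\cJ(Q'):Q'\in\cP,\ D(Q,Q')<\eps\},
\qquad
C_n=K(\hat P_n,\eps_n),
\]
where $\hat P_n$ is the empirical measure and $\eps_n=(4\alpha)^{-1/2}n^{-1/4}$. Each $D(\hat P_n,Q')$ is continuous in the sample. The distance from $a$ to $C_n(\bm x)$ is therefore upper semicontinuous in $(\bm x,a)$, and its zero set is Borel, as required.

Since $\Exp_{P^{\otimes n}}[D(\hat P_n,P)^2]\le1/(4n)$, Markov's inequality shows that the event $D(\hat P_n,P)<\eps_n$ has probability at least $1-\alpha/\sqrt n$. On this event the ball defining $C_n$ is a weak neighbourhood of $P$, so
\[
\xi_\cJ(P)\in L_\cJ(P)\subseteq C_n\subseteq K(P,2\eps_n).
\]
This proves the bound on $\gamma_n$. As $\eps\downarrow0$, the compact sets $K(P,\eps)$ decrease to $L_\cJ(P)$. They thus converge to $L_\cJ(P)$ both in Hausdorff distance and in volume. The remaining claims follow, using $\vol(C_n)\le1$.
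\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item For the pair $(\xi(X,Y),\xi(Y,X))$, the limit set is a rectangle of area $(1-\xi(X,Y))(1-\xi(Y,X))$. For the full array at independence, it is the whole polytope $\cO_{\mathcal I_d}$. There, a region of level $1-\alpha$ excludes a given strictly monotone array with entries in $(0,1)$ with probability at most $\alpha$, however large the sample.
\item The test that rejects when the region from Theorem~\ref{theo:conf}(ii) misses $A$ has level $\alpha$ for \eqref{eq:hyp}. It is consistent at $P$ whenever $A$ is closed and disjoint from $L_\cJ(P)$. Together with Corollary~\ref{cor:test}, this decides whether a closed hypothesis can be tested against a law with an absolutely continuous copula, except when $A$ meets $L_\cJ(P)$ only in boundary points.
\item For a single unconditional coefficient, the regions in Theorem~\ref{theo:conf}(ii) converge to $[\xi(P),1]$, so consistent lower confidence bounds exist. This is not so for the conditional coefficient \eqref{eq:cond}. By Corollary~\ref{cor:test}(c), a confidence interval of level $1-\alpha$ for it contains each $t\in(0,1)$ with probability at least $1-\alpha$, under every law with an absolutely continuous copula. Its expected length is therefore at least $1-\alpha$ for every $n$.
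\end{enumerate}
\end{remark}

\end{document}
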